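# A Polynomial-Size Reduction of Bounded Mixed-Integer Linear GNEPs to NEPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lefebvre, Salas, and Schmidt showed that one extra player turns many convex and purely integer generalized Nash equilibrium problems (GNEPs) into standard ones (NEPs). They left the mixed-integer linear case open. We settle it for bounded variables and rational data. Every such GNEP has, after projection, the same pure equilibria as a mixed-integer linear NEP with strategy sets of polynomial size. No feasibility assumption or constraint qualification is needed, and the construction also applies to arbitrary bounded objective functions. It adds one player to a two-player game and none to larger games. The extra player can likewise be removed from the known reduction for convex games with at least three players and uniformly bounded multipliers. Our mixed-integer reduction uses one unbounded variable and turns bilinear objectives into cubic ones. We prove that no mixed-integer linear reduction with continuous objectives can avoid the third player, the unbounded variable, or the cubic terms in general.

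*2020 Mathematics Subject Classification.* 91A10, 90C11, 90C33.

*Key words and phrases.* Generalized Nash equilibrium problems, Mixed-integer games, Reformulation, Diophantine approximation.

## 1. Introduction

In a Nash equilibrium problem (NEP), each player optimizes over a fixed set and feels the other players only through her objective function (Nash 1950). In a generalized Nash equilibrium problem (GNEP), the other players also restrict what she may do, as happens when capacities are shared (Facchinei and Kanzow 2010). Many models contain on/off decisions as well as continuous quantities, so the players solve mixed-integer problems.

Lefebvre et al. (2025) asked when a GNEP can be rewritten as a NEP whose players solve problems of the same type. They let an extra player choose multipliers for the coupling constraints. If every player is feasible against all rival decisions, this works for linear games, for smooth convex games under a Slater-type condition, and, after a lifting, for purely integer linear games. For mixed-integer linear games, they show that the multiplier game requires a restrictive convex-hull condition. They ask whether a different transformation can handle this case.

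### 1.1. Our Contributions.

We answer this question positively. Consider an $N$-player GNEP with bounded variables and rational mixed-integer linear constraints, written with binary variables and scaled to the unit cube. For arbitrary bounded objectives, Theorem 5.1 gives a NEP with $\max\{N,3\}$ players and the same equilibria after projection. Its strategy sets are mixed-integer polyhedra that can be computed in polynomial time. Objectives that are linear or convex in the player's own variables keep this property. The players need not be feasible against all rival decisions.

The main difficulty is the size of the NEP. Different binary decisions of a player call for different multipliers, and treating them one by one takes exponentially many variables. We therefore use no multipliers. Instead, the extra player writes the strategy profile as a convex combination of rational points of polynomial encoding length. These points are chosen so that the feasible sets of all players decompose exactly along the combination. The constraints then depend on the other players only through a binary vector, and this dependence can be moved into the objectives.

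We also show that the extra player is not needed if $N\ge3$. This improves the convex reduction of Lefebvre et al. (2025) as well, under the uniform bound on the multipliers on which that reduction rests (Theorem 3.1).

Our mixed-integer reduction has three costs: a third player if $N=2$, one unbounded variable, and cubic objectives in place of bilinear ones. In general, no mixed-integer linear reduction with continuous objectives avoids any of them, whatever its size (Example 2.1 and Proposition 6.1). Finally, Theorem 6.1 characterizes the constraint systems for which compact strategy sets suffice for all continuous objectives.

### 1.2. Literature Review.

Exact penalization of GNEPs was studied by Facchinei and Pang (2006) and, more recently, by Ba and Pang (2022). It leads to NEPs with nonsmooth objectives. Cotrina and Fierro (2022) turn GNEPs with compact strategy sets, continuous objectives, and continuous non-empty-valued constraint maps into NEPs with the same players. Their new objectives come from Urysohn's lemma, so neither the problem class nor the encoding length is controlled. The work closest to ours is Lefebvre et al. (2025). From it we take the notion of a class-preserving reduction and the device of copying binary variables and penalizing the mismatch. The latter also appears in Zou et al. (2019).

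For GNEPs with integer variables, Harks and Schwarz (2025) characterize equilibria by convexification, while Duguet et al. (2025) and Hao et al. (2026) develop branch-and-cut methods. Duguet et al. (2026) consider mixed-integer linear games with rational data and bilinear objectives. They show that such a NEP has a rational equilibrium if it has any, whereas such a GNEP may have only irrational ones. This already excludes a reduction with rational bilinear objectives. We know of no earlier polynomial-size reduction for general mixed-integer linear GNEPs.

Our tools are classical. Section 4 is an affine version of the decomposition of Frank and Tardos (1987). Short rational descriptions of the position of a real point in a large hyperplane arrangement were also used by Fournier and Koiran (2000). The basis argument in Lemma 5.1 is standard in parametric linear optimization (Walkup and Wets 1969). Enforcing a condition through a matching-pennies subgame is a common device and appears, for instance, in the examples of Duguet et al. (2026). Reductions of the number of players in finite games are due to Bubelis (1979) and Daskalakis et al. (2009), and the latter also use auxiliary players that copy variables. Our contribution is to combine these tools into an exact reduction and to determine its limits.

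### 1.3. Organization of the Paper.

Section 2 fixes the setting. Section 3 removes the extra player from the convex reduction. Section 4 provides the Diophantine tools, which we use in Section 5 to prove the main result. Section 6 contains the lower bounds, and Section 7 concludes.

## 2. Problem Statement

There are $N\ge2$ players. Player $\nu\in[N]:=\{1,\dots,N\}$ has a non-empty compact set $X^\nu\subset\mathbb R^{n_\nu}$. We put $X:=\prod_\nu X^\nu$ and $n:=\sum_\nu n_\nu$, and we write $x=(x^\nu,x^{-\nu})$ as usual. Player $\nu$ solves

$$\min_{y}\ \{\theta_\nu(y,x^{-\nu}) : y\in F_\nu(x)\},\qquad F_\nu(x):=\{y\in X^\nu: g_\nu(y,x^{-\nu})\le0\}. \tag{$\mathcal P_\nu$}$$

The set $F_\nu(x)$ may be empty. The set of feasible profiles is $\Omega:=\{x\in X: x^\nu\in F_\nu(x)\text{ for all }\nu\}$. A point $x\in\Omega$ is an equilibrium if $x^\nu$ solves $(\mathcal P_\nu)$ for every $\nu$. We denote the set of equilibria by $\mathcal E_{\mathrm{GNEP}}$, or by $\mathcal E_{\mathrm{NEP}}$ for a game without coupling constraints. All equilibria in this paper are pure.

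**Definition 2.1.** A NEP with at least $N$ players is a *reduction* of the GNEP if the strategy of each player $\nu\in[N]$ contains $x^\nu$ as a block and $\operatorname{proj}_x(\mathcal E_{\mathrm{NEP}})=\mathcal E_{\mathrm{GNEP}}$.

A *mixed-integer polyhedron* is the set of points of a polyhedron whose coordinates in a prescribed index set are integer. A game is *mixed-integer linear* if its feasible sets are mixed-integer polyhedra and each objective is affine in the variables of its player.

The game on which the multiplier approach fails also shows that a reduction must give up compactness.

**Example 2.1** (Lefebvre et al. 2025, Example 6.1)**.** Player 1 maximizes $x^1\in\{0,1\}$ subject to $x^1+x^2\le1$. Player 2 chooses $x^2\in[0,1]$ and has a constant objective. Then

$$\mathcal E_{\mathrm{GNEP}}=\{(1,0)\}\cup\{(0,x^2):0<x^2\le1\},$$

which is not closed. A NEP with compact strategy sets and continuous objectives has a compact set of equilibria. Hence no such NEP is a reduction of this game.

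**Notation.** We write $\|z\|^+:=\sum_i\max\{0,z_i\}$, and $\mathbf 1$ denotes the vector of ones. The Hamming distance of two binary vectors is $h(\beta',\beta):=\sum_i(\beta'_i+\beta_i-2\beta'_i\beta_i)$. This expression is affine in each argument.

## 3. Convex Problems

Simply handing the variables of the extra player to player 1 would change the equilibria, because each of the two objectives depends on the variables of the other player. With two further players, this dependence can be routed through copies.

**Lemma 3.1.** *Let $N\ge3$ and consider a NEP with $N+1$ players, strategies $s^i\in S^i$, and objectives $f_i$ to be minimized. Write $s^{N+1}=(e,t)\in E\times T=S^{N+1}$, where $f_1$ does not depend on the (possibly absent) block $t$. Put $w:=(s^1,e)$ and $r:=(s^2,\dots,s^N)$. Define an $N$-player NEP as follows.*

- *Player 1 chooses $(s^1,e,t)\in S^1\times E\times T$ and minimizes $f_1(s^1,r,\hat e)+f_{N+1}(\hat s^1,r,e,t)$.*
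- *Player 2 chooses $s^2\in S^2$ and $\hat w=(\hat s^1,\hat e)\in S^1\times E$ and minimizes $f_2(s)+\pi^\top\hat w$.*
- *Player 3 chooses $s^3\in S^3$ and $\pi$ with $\|\pi\|_\infty\le1$ and minimizes $f_3(s)-\pi^\top(\hat w-w)$.*
- *Players $4,\dots,N$ keep their problems.*

*Then the equilibria of this game project onto those of the given game.*

*Proof.* The problems of players 1, 2, and 3 each split into two independent problems. Optimality of $\pi$ gives $\pi^\top(\hat w-w)=\|\hat w-w\|_1$. Since player 2 can choose $w$ in place of $\hat w$, optimality of $\hat w$ gives $\pi^\top(\hat w-w)\le0$. Thus $\hat w=w$ in every equilibrium. Conversely, $\hat w=w$ and $\pi=0$ satisfy both optimality conditions. If $\hat w=w$, the remaining $N+1$ optimality conditions are those of the given game. □

**Assumption 3.1** (Convexity and Bounded Multipliers)**.** The sets $X^\nu$ are convex, and $\theta_\nu$ and the components of $g_\nu$ are convex in $x^\nu$. There is $\rho>0$ such that the following holds for all $\nu$ and $x^{-\nu}$. Problem $(\mathcal P_\nu)$ has a solution, say with value $v$, and some $\lambda\ge0$ with $\|\lambda\|_\infty<\rho$ satisfies

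$$\theta_\nu(y,x^{-\nu})+\lambda^\top g_\nu(y,x^{-\nu})\ge v\quad\text{for all }y\in X^\nu.$$

Lefebvre et al. (2025) use linearity or their Slater-type condition to obtain this bound; see the proofs of their Lemmas 3.1 and 3.2. We do not assume differentiability.

**Theorem 3.1.** *Let $N\ge3$ and let Assumption 3.1 hold. Then the GNEP has a reduction with $N$ players whose strategy sets are products of sets $X^\mu$ and boxes. As a function of her own variables, the objective of player $\nu$ is an affine function plus a nonnegative combination of $\theta_\nu(\cdot,x^{-\nu})$ and the components of $g_\nu(\cdot,x^{-\nu})$.*

*Proof.* We start from the game of Lefebvre et al. (2025). Player $\nu$ minimizes $\theta_\nu(x)+\rho u_\nu^\top g_\nu(x)$ over $X^\nu$, and an extra player maximizes $\sum_\nu u_\nu^\top g_\nu(x)$ over $0\le u\le\mathbf 1$. We first check that this game is a reduction.

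Let $x\in\mathcal E_{\mathrm{GNEP}}$ and set $u_\nu:=\lambda/\rho$ with $\lambda$ from Assumption 3.1. Then $v\le\theta_\nu(x)+\lambda^\top g_\nu(x)\le\theta_\nu(x)=v$. Hence $x^\nu$ is optimal for player $\nu$ and $u_\nu^\top g_\nu(x)=0$. Since $g_\nu(x)\le0$, the vector $u$ is optimal too.

Conversely, let $(x,u)$ be an equilibrium, so that $u_\nu^\top g_\nu(x)=\|g_\nu(x)\|^+$. Comparing $x^\nu$ with a solution of $(\mathcal P_\nu)$ gives

$$\theta_\nu(x)+\rho\|g_\nu(x)\|^+\le v\le\theta_\nu(x)+\|\lambda\|_\infty\|g_\nu(x)\|^+.$$

Thus $g_\nu(x)\le0$ and $\theta_\nu(x)=v$.

Now apply Lemma 3.1 with $e=u$. The form of the objectives can be read off from that lemma. □

In particular, linear, convex quadratic, convex $\mathcal C^k$, and convex analytic player problems all stay in their class.

## 4. Excursus: Convex Combinations of Short Rational Points

Fix an integer $H\ge1$ and set

$$K:=2H,\qquad M:=K^{n(n+2)}.$$

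An inequality $a^\top x\le b$ is *short* if $a\in\mathbb Z^n$, $b\in\mathbb Z$, and $\|a\|_1\le H$. We want to write a real point as a convex combination of rational points that inherit all short inequalities it satisfies. There are exponentially many such inequalities, so we need a condition that implies this property and is easy to check.

**Definition 4.1.** Points $p_0,\dots,p_j\in\mathbb R^n$ form a *chain* with denominators $q_0,\dots,q_j\in\mathbb Z_{\ge1}$ if $q_kp_k\in\mathbb Z^n$ for all $k$ and

$$q_{k-1}\|p_k-p_{k-1}\|_\infty\le 1/K\quad\text{for }k=1,\dots,j.$$

**Lemma 4.1.** *Let $x=\sum_{k=0}^j\alpha_kp_k$ be a convex combination of a chain with $\alpha_j>0$. Every short inequality that holds at $x$ holds at all of $p_0,\dots,p_j$.*

*Proof.* Let $f(p):=a^\top p-b$ belong to a short inequality. If $f(p_{k-1})\ne0$, then $|f(p_{k-1})|\ge1/q_{k-1}$, whereas

$$|f(p_k)-f(p_{k-1})|\le\frac{H}{Kq_{k-1}}=\frac1{2q_{k-1}}.$$

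So all terms of the sequence $f(p_0),\dots,f(p_j)$ from the first nonzero one onward have the same strict sign. If some $f(p_k)$ is positive, then all terms are nonnegative and $f(p_j)>0$. As $\alpha_j>0$, this gives $f(x)>0$. □

**Lemma 4.2.** *Every $x\in[0,1]^n$ is a convex combination $\sum_{k=0}^n\alpha_kp_k$ with $\alpha_n>0$ of a chain in $[0,1]^n$ whose denominators are at most $M$.*

*Proof.* We use Dirichlet's approximation theorem (see Schrijver 1986): for every $\xi\in\mathbb R^n$, there are $d\in\{1,\dots,K^n\}$ and $w\in\mathbb Z^n$ with $\|d\xi-w\|_\infty\le1/K$. Since $K\ge2$, we have $w_i=d\xi_i$ whenever $\xi_i$ is an integer.

Apply the theorem to $\xi=x$ and set $q_0:=d$, $p_0:=w/d$, $\gamma_0:=1$, and $r_1:=x-p_0$. For $k=1$, we then have

$$x=p_0+\sum_{i=1}^{k-1}\gamma_i(p_i-p_{i-1})+r_k,\qquad \|r_k\|_\infty\le\frac{\gamma_{k-1}}{Kq_{k-1}}. \tag{1}$$

Suppose that (1) holds for some $k$ and that $r_k\ne0$. Apply the theorem to $\xi=r_k/\|r_k\|_\infty$. Since $\|\xi\|_\infty=1$, the resulting $d$ and $w$ satisfy $\|w\|_\infty=d$. Define

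$$q_k:=Kdq_{k-1},\qquad p_k:=p_{k-1}+\frac{w}{q_k},\qquad\gamma_k:=Kq_{k-1}\|r_k\|_\infty,$$

$$r_{k+1}:=r_k-\gamma_k(p_k-p_{k-1})=\frac{\|r_k\|_\infty}{d}(d\xi-w).$$

Then $q_kp_k\in\mathbb Z^n$ and $q_{k-1}\|p_k-p_{k-1}\|_\infty=1/K$, so $p_k$ extends the chain. By (1), we have $0<\gamma_k\le\gamma_{k-1}$. Moreover, $\|r_{k+1}\|_\infty\le\|r_k\|_\infty/(dK)=\gamma_k/(Kq_k)$, so (1) holds for $k+1$.

The vector $r_{k+1}$ vanishes in every coordinate with $\xi_i\in\{0,\pm1\}$. Its support is therefore strictly smaller than that of $r_k$, and $r_{j+1}=0$ for some $j\le n$. All denominators are at most $K^n(K^{n+1})^n=M$.

Put $\gamma_{j+1}:=0$ and $\alpha_k:=\gamma_k-\gamma_{k+1}$. By (1), $x=\sum_{k=0}^j\alpha_kp_k$, and this is a convex combination with $\alpha_j=\gamma_j>0$. Lemma 4.1 gives $p_k\in[0,1]^n$. Finally, we prepend $n-j$ copies of $p_0$ with denominator $q_0$ and weight zero. □

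## 5. Mixed-Integer Linear Problems

We now turn to the main result.

**Assumption 5.1** (Mixed-Binary Linear Constraints)**.** Each $X^\nu$ consists of the points of $[0,1]^{n_\nu}$ that satisfy finitely many linear inequalities and whose coordinates in a prescribed index set, the *binary part*, lie in $\{0,1\}$. Each $g_\nu$ is jointly affine. All coefficients and right-hand sides of these constraints are integers of absolute value at most $\Delta\ge1$. Each $\theta_\nu$ is bounded on $X$.

Mixed-integer linear constraints with rational data and given bounds on the variables take this form after shifting, scaling, binary expansion, and clearing denominators. These steps take polynomial time, and the original variables are affine functions of the new ones.

Since $g_\nu$ is affine, $F_\nu(p)$ is defined for every $p\in\mathbb R^n$. From now on, we use Section 4 with

$$H:=((n+1)\Delta)^{n+1}.$$

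The next lemma replaces the convex-hull condition of Lefebvre et al. (2025). A single chain serves all players and all their binary decisions.

**Lemma 5.1.** *Let Assumption 5.1 hold and let $x=\sum_{k=0}^j\alpha_kp_k$ be a convex combination of a chain with $\alpha_j>0$. Then, for every $\nu$,*

$$F_\nu(x)=\Big\{\sum_{k=0}^j\alpha_ky_k:\ y_k\in F_\nu(p_k)\text{ for all }k,\text{ and all }y_k\text{ have the same binary part}\Big\}.$$

*The inclusion "$\supseteq$" also holds if $\alpha_j=0$.*

*Proof.* The inclusion "$\supseteq$" holds because the constraints are affine and the binary part is common.

For the converse, fix the binary part $z$ of a point of $F_\nu(x)$, and let $c\le n$ be the number of continuous variables of player $\nu$. Against a profile $p$, her constraints on the continuous part, including its bounds, define a polytope

$$Q(p):=\{\eta\in\mathbb R^c:D\eta\le r(p)\}.$$

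Here $D$ has integer entries of absolute value at most $\Delta$. Each $r_i$ is an affine function with integer coefficients whose linear part has $\ell_1$-norm at most $n\Delta$. If $c=0$, the constraints $0\le r_i(p)$ are short inequalities, and Lemma 4.1 proves the claim.

Let $c\ge1$. We must show $Q(x)\subseteq\sum_k\alpha_kQ(p_k)$. The right-hand side is convex, so it suffices to consider a vertex of $Q(x)$. Such a vertex equals $\eta(x)$, where $\eta(p):=D_I^{-1}r_I(p)$ for a set $I$ of $c$ linearly independent rows. For every row $i$,

$$|\det D_I|\,\big(r_i(p)-D_i\eta(p)\big)=\pm\det\begin{pmatrix}D_I&r_I(p)\\ D_i&r_i(p)\end{pmatrix}.$$

Expand the determinant along its last column. It is an affine function of $p$ with integer coefficients, and its linear part has $\ell_1$-norm at most $(c+1)\,c!\,\Delta^c\cdot n\Delta\le H$. Hence $D_i\eta(p)\le r_i(p)$ is equivalent to a short inequality in $p$. It holds at $x$, and so at every $p_k$ by Lemma 4.1. Thus $\eta(p_k)\in Q(p_k)$ for all $k$. Since $\eta(\cdot)$ is affine, $\eta(x)=\sum_k\alpha_k\eta(p_k)$. □

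We next encode chains by binary vectors. Let $\ell:=\lfloor\log_2M\rfloor+1$. A vector $\beta\in\{0,1\}^{(n+1)^2\ell}$ lists the $\ell$-digit binary expansions of nonnegative integers $q_k(\beta)$ and of the entries of vectors $v_k(\beta)\in\mathbb Z^n_{\ge0}$, for $k=0,\dots,n$. We call $\beta$ a *code* if $q_k(\beta)\ge1$ and $p_k(\beta):=v_k(\beta)/q_k(\beta)\in[0,1]^n$ for all $k$. Define two types of sets.

- $U$ is the set of all $(\alpha,p,\beta)$ such that $\alpha\in\mathbb R^{n+1}_{\ge0}$, $\mathbf 1^\top\alpha=1$, $\beta$ is a code, and the points $p_k=p_k(\beta)$ form a chain with denominators $q_k(\beta)$.
- $Y^\nu$ is the set of all $(y^\nu,\beta^\nu)$ such that $\beta^\nu$ is a code, $y^\nu_k\in F_\nu(p_k(\beta^\nu))$ for $k=0,\dots,n$, and all $y_k^\nu$ have the same binary part.

These sets have linear descriptions. With variables $p_k\in[0,1]^n$, the code and chain conditions read

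$$q_k(\beta)\ge1,\qquad q_k(\beta)p_k=v_k(\beta),\qquad\|q_{k-1}(\beta)p_k-v_{k-1}(\beta)\|_\infty\le1/K.$$

The functions $q_k$ and $v_k$ are linear, so the only nonlinear terms are products of a binary variable $b$ and a variable $\xi\in[0,1]$. We replace each product by a variable $\omega$ with $0\le\omega\le b$ and $\xi+b-1\le\omega\le\xi$, which forces $\omega=b\xi$. For $Y^\nu$, player $\nu$ uses her own variables for the points $p_k(\beta^\nu)$. All auxiliary variables are determined by the code, and we omit them from the notation.

The extra player will choose $(\alpha,p,\beta)\in U$ and a number $t\ge0$. Player $\nu$ will choose $x^\nu\in X^\nu$ and $(y^\nu,\beta^\nu)\in Y^\nu$. Let $p_k^\nu$ be the block of $p_k$ that belongs to player $\nu$. In equilibrium, we want

$$\beta^\nu=\beta,\qquad y_k^\nu=p_k^\nu\quad(k=0,\dots,n),\qquad x^\nu=\sum_{k=0}^n\alpha_kp_k^\nu, \tag{$\mathcal C_\nu$}$$

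together with $\alpha_nt\ge1$.

Each player checks the equations of her successor, the successor of player $N$ being player 1. Let the vector $\varphi_\nu$ contain the two entries $A-B$ and $B-A$ for every scalar equation $A=B$ of the successor of $\nu$. We append the entry $\alpha_nt-1$ to $\varphi_N$. All entries of $\varphi_\nu$ are at least $-1$, and none depends on the variables of player $\nu$.

With vectors $\sigma^\nu$ and $u^\nu$ of the same length as $\varphi_\nu$, player $\nu\in[N]$ solves

$$\begin{aligned}\min_{x^\nu,y^\nu,\beta^\nu,\sigma^\nu}\quad&\theta_\nu\Big(\sum_{k=0}^n\alpha_ky_k^\nu,\ x^{-\nu}\Big)+\rho\,h(\beta^\nu,\beta)+(\sigma^\nu)^\top(\varphi_\nu+2u^\nu)\\ \text{s.t.}\quad&x^\nu\in X^\nu,\quad(y^\nu,\beta^\nu)\in Y^\nu,\quad\sigma^\nu\text{ binary},\end{aligned}\tag{$\mathcal P_\nu^\rho$}$$

and the extra player solves

$$\min_{\alpha,p,\beta,t,u}\ \Big\{\sum_{\nu=1}^N(u^\nu)^\top(\mathbf 1-2\sigma^\nu):\ (\alpha,p,\beta)\in U,\ t\ge0,\ 0\le u\le\mathbf 1\Big\}.\tag{$\mathcal P_{N+1}$}$$

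This game is a NEP. The points $y_k^\nu\in X^\nu$ share their binary part, so $\theta_\nu$ is only evaluated on $X$. The set $U$ is non-empty. By Lemmas 4.2 and 5.1, so is $Y^\nu$ if $F_\nu(x)\neq\emptyset$ for at least one $x\in X$.

**Theorem 5.1.** *Let Assumption 5.1 hold and let $\rho\ge\sup_X\theta_\nu-\inf_X\theta_\nu$ for all $\nu$. Then the game given by $(\mathcal P^\rho_\nu)$ and $(\mathcal P_{N+1})$ is a reduction of the GNEP. If $N\ge3$, there is also a reduction with $N$ players. Both have the following properties.*

*(i) The strategy sets are mixed-integer polyhedra with $O(Nn^5\log((n+1)\Delta))$ variables in total. They can be computed in polynomial time from the constraints of the GNEP.*

*(ii) All variables are bounded, except for the single continuous variable $t$.*

*(iii) As a function of her own variables, the objective of player $\nu\in[N]$ is an affine function plus the composition of $\theta_\nu(\cdot,x^{-\nu})$ with a linear map. The objective of the extra player, if present, is linear.*

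*Proof.* *Step 1: the variables $\sigma$ and $u$.* The coefficient of $u_i^\nu$ is $1-2\sigma_i^\nu=\pm1$, so $u=\sigma$ in every equilibrium. If $\sigma_i^\nu=u_i^\nu=1$, the coefficient of $\sigma_i^\nu$ is $\varphi_{\nu,i}+2\ge1$, and player $\nu$ gains by switching to $\sigma_i^\nu=0$. Hence $\sigma=u=0$, and optimality of $\sigma^\nu=0$ gives $\varphi_\nu\ge0$.

Conversely, if $\sigma=u=0$ and all $\varphi_\nu\ge0$, then the extra player is optimal and so is each $\sigma^\nu$. The variable $x^\nu$ does not occur in the objective of player $\nu$. Therefore, a strategy profile is an equilibrium if and only if

(a) $\sigma=u=0$, $\alpha_nt\ge1$, and $(\mathcal C_\nu)$ holds for all $\nu$, and

(b) for all $\nu$, the pair $(y^\nu,\beta^\nu)$ minimizes the sum of the first two terms in $(\mathcal P_\nu^\rho)$ over $Y^\nu$.

*Step 2: given (a), condition (b) is equivalent to $x\in\mathcal E_{\mathrm{GNEP}}$.* By (a), we have $\alpha_n>0$, $x=\sum_k\alpha_kp_k$, and $x^\nu=\sum_k\alpha_ky_k^\nu$ with $y_k^\nu\in F_\nu(p_k)$. Lemma 5.1 gives $x^\nu\in F_\nu(x)$, and the current value in (b) is $\theta_\nu(x)$.

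A pair in $Y^\nu$ whose code differs from $\beta$ has value at least $\inf_X\theta_\nu+\rho\ge\theta_\nu(x)$, so it is never an improvement. By Lemma 5.1, the pairs with code $\beta$ attain exactly the values $\theta_\nu(y,x^{-\nu})$ with $y\in F_\nu(x)$. Thus (b) holds for player $\nu$ if and only if $x^\nu$ solves $(\mathcal P_\nu)$.

*Step 3: every $x\in\Omega$ extends to a profile that satisfies (a).* Take $\alpha$ and $p$ from Lemma 4.2. The denominators are at most $M<2^\ell$, so the chain has a code $\beta$ with $(\alpha,p,\beta)\in U$.

All linear inequalities that define $\Omega$ are short. So is the inequality $x_i\le0$ or $x_i\ge1$ that holds for each binary coordinate of $x$. By Lemma 4.1, every $p_k$ lies in $\Omega$ and has the same binary part as $x$. Hence $y_k^\nu:=p_k^\nu$ and $\beta^\nu:=\beta$ define a point of $Y^\nu$. Setting $t:=1/\alpha_n$ and $\sigma=u=0$ gives (a).

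Steps 1–3 show that $\operatorname{proj}_x(\mathcal E_{\mathrm{NEP}})=\mathcal E_{\mathrm{GNEP}}$.

*Step 4: size and number of players.* We have $\ell=O(n^3\log((n+1)\Delta))$. The game has $O(Nn^2\ell)$ variables. Its constraints are $O(n)$ copies of each original constraint and $O(Nn^2\ell)$ further ones, all with coefficients of $O(\ell)$ bits. This proves (i). Properties (ii) and (iii) hold by construction.

For $N\ge3$, apply Lemma 3.1 with $e=(\alpha,p,\beta,u)$. This is possible because only the objective of player $N$ depends on $t$. The lemma adds $O(Nn^2\ell)$ bounded variables, and all terms that it adds to a player's objective are affine in her variables. So (i)–(iii) persist. □

By (iii), the reduction preserves the property that the objectives are linear, convex quadratic, convex, or smooth in the player's own variables. In the linear case, we obtain the following.

**Corollary 5.1.** *Let Assumption 5.1 hold. Let each $\theta_\nu$ be a rational polynomial of degree at most $\kappa$ that is affine in $x^\nu$ and given as a list of monomials. Then one can compute in polynomial time a reduction that is a mixed-integer linear NEP with $\max\{N,3\}$ players, one unbounded variable, and polynomial objectives of degree at most $\max\{3,\kappa+1\}$.*

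*Proof.* Let $\rho$ be the sum of the absolute values of all coefficients of all $\theta_\nu$. This is admissible because monomials take values in $[0,1]$ on $X$. Substituting $\sum_k\alpha_ky_k^\nu$ for $x^\nu$ turns each monomial into at most $n+1$ monomials and raises its degree by at most one. All other terms have degree at most three. □

**Example 5.1.** Consider an equilibrium $(0,\varepsilon)$ of Example 2.1 with $0<\varepsilon\le1/K$. The extra player can choose $p_0=p_1=(0,0)$ and $p_2=(0,1/K)$ with weights $(0,1-K\varepsilon,K\varepsilon)$. Player 1 cannot deviate to the decision 1 under this code, because that decision is infeasible against $p_2$. The condition $t\ge1/(K\varepsilon)$ excludes the limit $\varepsilon=0$, which is not an equilibrium.

**Remark 5.1.** The coupling constraints may be nonlinear in the rivals' variables. Let $g_\nu(x)=B^\nu x^\nu+C^\nu\psi_\nu(x^{-\nu})-b^\nu$ with integer $B^\nu$, $C^\nu$, $b^\nu$ and arbitrary maps $\psi_\nu$ into unit cubes. Take the chains in the space of extended profiles $(x,s_1,\dots,s_N)$, where $s_\nu$ replaces $\psi_\nu(x^{-\nu})$ in $g_\nu$, and let $n$ be the dimension of this space. Let player $\nu$ also check that $\psi_\nu(x^{-\nu})$ equals the $s_\nu$-block of $\sum_k\alpha_kp_k$. The new entries of $\varphi_\nu$ are at least $-1$ and do not depend on her variables. Hence the proof of Theorem 5.1 applies unchanged.

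## 6. Limits of Reductions

Example 2.1 shows that the variable $t$ cannot always be dropped. We now characterize when it can. Let $Z_\nu(x)$ be the set of binary parts of the points of $F_\nu(x)$.

**Theorem 6.1.** *Fix constraints as in Assumption 5.1. The following statements are equivalent.*

*(i) For all continuous objectives $\theta_\nu$, the GNEP has a reduction with compact strategy sets and continuous objectives.*

*(ii) $Z_\nu(x)=Z_\nu(x')$ for all $\nu$ and all $x,x'\in\Omega$ that have the same binary part.*

*(iii) For all bounded objectives $\theta_\nu$, the games of Theorem 5.1 remain reductions after $t$ and the entry $\alpha_nt-1$ are deleted.*

*Proof.* Clearly, (iii) implies (i).

Assume (ii). In the proof of Theorem 5.1, the condition $\alpha_n>0$ was used only for the inclusion "$\subseteq$" of Lemma 5.1 in Step 2. We recover this inclusion without it. The equations $(\mathcal C_\nu)$ imply that all $p_k$ lie in $\Omega$ and share their binary part. So $x=\sum_k\alpha_kp_k$ lies in $\Omega$ and has this binary part too.

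Let $j$ be the last index with $\alpha_j>0$, and let $y\in F_\nu(x)$ have binary part $z$. Lemma 5.1, applied to $p_0,\dots,p_j$, gives points $y_k\in F_\nu(p_k)$ with binary part $z$ and $y=\sum_{k\le j}\alpha_ky_k$. For $k>j$, we have $z\in Z_\nu(x)=Z_\nu(p_k)$, so we can choose any $y_k\in F_\nu(p_k)$ with binary part $z$. This proves (iii).

Now suppose that (ii) fails. Then there are $x,x'\in\Omega$ with the same binary part and some $z\in Z_\nu(x)\setminus Z_\nu(x')$. The segment $[x,x']$ lies in $\Omega$. Along it, the binary part of player $\nu$ is a fixed element of $Z_\nu(x')$ and therefore differs from $z$.

Let $\theta_\nu$ equal $-1$ if the binary part of player $\nu$ is $z$, and $0$ otherwise. Let all other objectives vanish. These functions are continuous on $X$. A point $\tilde x$ of the segment is an equilibrium if and only if $z\notin Z_\nu(\tilde x)$. The points of the segment with $z\in Z_\nu(\tilde x)$ form a closed set, namely the projection of a polytope. This set contains $x$ but not $x'$. Since the segment is connected, the complement of this set in the segment is not closed. Hence $\mathcal E_{\mathrm{GNEP}}$ is not closed, and (i) fails as in Example 2.1. □

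Condition (ii) holds if there are no binary variables. It also holds if each $g_\nu$ depends on the rivals only through their binary variables, which covers purely integer games. In addition, it holds for the game (2) below. That game violates the condition $\operatorname{conv}F_\nu(x)=\{y\in\operatorname{conv}X^\nu:g_\nu(y,x^{-\nu})\le0\}$ of Lefebvre et al. (2025, Theorem 6.1) whenever $0<a<1$.

It remains to discuss the third player and the cubic terms. The next lemma allows real data, unbounded variables, and arbitrary dependence of the objectives on the rivals.

**Lemma 6.1.** *The equilibria of a mixed-integer linear NEP can be partitioned into countably many classes with the following property. If $s$ and $\tilde s$ are in the same class, they have the same integer coordinates, and $\tilde s^i$ is a best response to $s^{-i}$ for every player $i$.*

*Proof.* Classify the equilibria by their integer coordinates and their set of active inequalities. If $s$ and $\tilde s$ are in the same class, then $s^i+\varepsilon(s^i-\tilde s^i)$ is feasible for small $\varepsilon>0$. The objective $f_i(\cdot,s^{-i})$ is affine and minimized by $s^i$. Hence $f_i(\tilde s^i,s^{-i})\le f_i(s^i,s^{-i})$. □

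**Proposition 6.1.** *(i) Let two players each maximize their own variable $x^\nu\in[0,1]$ subject to $x^1+x^2\le1$. No mixed-integer linear NEP with two players is a reduction of this GNEP.*

*(ii) Let player 2 choose $(a,b)\in[0,1]^2$ with a constant objective, and let player 1 solve*

$$\min_{z,y}\ \{z/4-by:\ y\le z,\ y\le a,\ z\in\{0,1\},\ y\in[0,1]\}.\tag{2}$$

*No mixed-integer linear NEP with polynomial objectives of degree at most two is a reduction of this GNEP, whatever its number of players.*

*Proof.* (i) The equilibria are the points of $[0,1]^2$ with $x^1+x^2=1$, and there are uncountably many. In a two-player reduction, two distinct ones, $x$ and $\tilde x$, are therefore projections of equilibria $s$ and $\tilde s$ in the same class. By Lemma 6.1, $s^1$ and $\tilde s^2$ are best responses to each other. So $(x^1,\tilde x^2)$ is an equilibrium of the GNEP, although $x^1+\tilde x^2\ne1$. This is a contradiction.

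(ii) The optimal value of (2) is $\min\{0,1/4-ab\}$. Thus $(z,y,a,b)=(0,0,a,b)$ is an equilibrium if and only if $ab\le1/4$. Uncountably many of these points satisfy $ab=1/4$. In a reduction, two of them with $a\ne\tilde a$ are projections of equilibria $s$ and $\tilde s$ in the same class.

Up to terms without $s^i$, the objective of player $i$ is $c_i(s^{-i})^\top s^i$. If the degree is at most two, the map $c_i$ is affine. By Lemma 6.1, both $s^i$ and $\tilde s^i$ are optimal for both cost vectors $c_i(s^{-i})$ and $c_i(\tilde s^{-i})$. Their midpoint is feasible and is thus optimal for the average of the two cost vectors. Hence $(s+\tilde s)/2$ is an equilibrium. Its projection has $z=y=0$ and

$$\frac{a+\tilde a}{2}\cdot\frac{b+\tilde b}{2}>\sqrt{a\tilde ab\tilde b}=\frac14,$$

which is a contradiction. □

The game in (i) is linear and continuous, so the hypothesis $N\ge3$ cannot be dropped from Theorem 3.1 either. For bilinear objectives, Corollary 5.1 is thus best possible in the number of players, the number of unbounded variables, and the degree.

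## 7. Conclusion

Bounded mixed-integer linear GNEPs with rational data reduce to mixed-integer linear NEPs with strategy sets of polynomial size, and an extra player is needed only for two-player games. For explicitly given polynomial objectives, the reduction runs in polynomial time. Deciding whether a pure equilibrium exists and optimizing over the pure equilibria therefore carry over from the GNEP to the NEP.

The result is structural. We have not tried to optimize the size bound, which is too large for direct computational use, and we make no claim about mixed or approximate equilibria. It remains open whether a polynomial-size reduction that preserves smoothness and convexity exists for mixed-integer players whose constraints are nonlinear in their own variables.
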